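# Separable Mirror Descent Can Fail on Five Parallel Links, and Gradient Descent Is Linearly Stable on Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Mertikopoulos, Bambos, Glynn and Tomlin prove that mirror descent with delayed feedback converges in λ-variationally stable games. They state that atomic splittable routing on parallel links satisfies Rosen's condition, which would place it in this class. We show that it need not, and that the convergence result cannot be extended to it.

Fix any separable regularizer, common to all players, whose inverse curvature extends continuously to zero. We construct a game on five parallel links, with latencies $a_e+b_ew^{p_e}$ and many players of nearly equal demand, whose unique equilibrium is linearly unstable. Whenever the steps are small enough relative to the delays, play fails to converge from almost every initialization. For exponential weights, four links suffice.

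The number five is sharp. For the Euclidean regularizer and at most four links, the equilibrium is linearly stable for any number of players and any smooth, convex, strictly increasing latencies. Under strict complementarity, this gives local convergence.

**Key words:** mirror descent; multi-agent learning; atomic splittable routing; variational stability.

## 1. Introduction

When several agents run a no-regret algorithm in the same game, their joint play need not approach a Nash equilibrium. Convergence theorems therefore restrict the game. The restriction used by Zhou et al. [14] is *λ-variational stability*. For a unique equilibrium $\mathbf x^*$, it asks for positive weights $\lambda_i$ such that

$$\sum_i\lambda_i\langle v_i(\mathbf x),x_i-x_i^*\rangle<0\qquad\text{for all }\mathbf x\ne\mathbf x^*,\tag{1.1}$$

where $v_i$ is the payoff gradient of player $i$. Under this condition, online mirror descent (OMD) and its delayed variant (DMD) converge despite considerable imperfections in the feedback.

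One of the three motivating examples in [14] is the atomic splittable congestion game. Its simplest case is a network of parallel links, where the equilibrium is unique [8]. At the end of their Section 3.3, Zhou et al. state that parallel-link games satisfy Rosen's diagonal strict concavity, which implies (1.1).

This raises two questions. Does mirror descent converge on parallel links, through (1.1) or for any other reason? If it does not, how small can a counterexample be?

### 1.1. Related Work

Orda, Rom and Shimkin [8] proved that on parallel links the equilibrium is unique and the players' supports are nested. Altman et al. [1] established Rosen's condition for latencies of low degree. Sorin and Wan [13] analyze many dynamics for splittable games that are potential or monotone. Brun, Prabhu and Seregina [3] prove that sequential best response converges on parallel links for two players or linear latencies.

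The closest negative results use richer games. Harks [5] relates monotonicity of congestion games to the curvature of the latencies, and constructs unstable rest points of regularized Frank–Wolfe dynamics on specially chosen action sets. Theorem 9.3 of [4] gives almost-everywhere non-convergence of continuous best response, on acyclic networks with player-specific latencies. On two parallel links, multiplicative weights can cycle or become chaotic [9, 12], but this effect comes from large steps.

Our examples have common latencies, give every player access to every link, and persist as the steps tend to zero. We know of no earlier instability of this kind on parallel links.

We borrow several tools. Destabilizing a negative feedback loop with three phase shifts is the principle of the classical phase-shift oscillator. Grouping players by their supports appears in [2]. Our passage from instability to non-convergence adapts the standard invariant-cone argument; see [10, 11] for related avoidance theorems.

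### 1.2. Our Contributions

First, for every regularizer in the separable class of Definition 2.1, we construct a five-link game in which DMD with small steps fails from almost every initialization (Theorem 3.1). This includes OMD with perfect feedback. For exponential weights, the game has four links. These games violate (1.1) for every λ, so the statement about parallel links in [14] is false. The convergence theorems of [14] are unaffected, but their conclusion does not extend to this example.

Second, we prove that gradient descent is always linearly stable on at most four links (Theorem 4.1). Five is therefore the exact number of links at which gradient descent can lose linear stability. It is also the least number at which every regularizer in the class can do so.

## 2. Problem Setup

### 2.1. Routing Games on Parallel Links

There are $N$ players and $E$ links. Player $i$ splits a demand $\rho_i>0$ by choosing a point of $\mathcal X_i=\{x_i\in\mathbb R_+^E:\sum_ex_{ie}=\rho_i\}$. Link $e$ carries the load $w_e=\sum_ix_{ie}$ and has a latency $c_e$ that is $C^2$, convex and strictly increasing. The rewards and their gradients are

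$$u_i(\mathbf x)=-\sum_ex_{ie}c_e(w_e),\qquad v_{ie}(\mathbf x)=-c_e(w_e)-x_{ie}c_e'(w_e).$$

Each $u_i$ is concave in $x_i$, and the game has exactly one Nash equilibrium $\mathbf x^*$ ([8]; see also [6, Theorem 4.1]). Write

$$\bar c_e=c_e(w_e^*),\quad D_e=c_e'(w_e^*),\quad B_e=c_e''(w_e^*),\quad Q_{ie}=D_e+B_ex_{ie}^*.$$

The equilibrium is characterized by the existence of marginal costs $\mu_i$ such that the support $S_i$ of $x_i^*$ satisfies

$$S_i=\{e:\bar c_e<\mu_i\},\qquad x_{ie}^*=(\mu_i-\bar c_e)/D_e\quad(e\in S_i).\tag{2.1}$$

We call $\mathbf x^*$ *regular* if $\mu_i\neq\bar c_e$ for all $i$ and $e$. This is strict complementarity.

### 2.2. Mirror Descent under Delays and Noise

**Definition 2.1.** A *kernel* is a continuous function $\theta:[0,\infty)\to\mathbb R$ that is $C^2$ with $\theta''>0$ on $(0,\infty)$, and for which $m=1/\theta''$ has a finite limit $m(0)$ at zero. Its mirror map is

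$$C_i(y_i)=\arg\max_{x_i\in\mathcal X_i}\Big\{\langle y_i,x_i\rangle-\sum_e\theta(x_{ie})\Big\}.$$

These are decomposable regularizers as in [7]. The kernel $x^2/2$ gives lazy projected gradient descent and has $m\equiv1$. The kernel $x\log x$ gives exponential weights and has $m(x)=x$.

All players use the same kernel and run the DMD recursion of [14]:

$$x_i^t=C_i(y_i^t),\qquad y_i^{t+1}=y_i^t+\alpha^t\Big(\frac1{|\tilde{\mathcal G}_i^t|}\sum_{\tau\in\tilde{\mathcal G}_i^t}v_i(\mathbf x^\tau)+\zeta_i^t\Big).\tag{2.2}$$

The nonempty set $\tilde{\mathcal G}_i^t\subseteq\{0,\dots,t\}$ indexes the latest batch of gradients received by player $i$, and $\zeta^t$ is an error. Taking $\tilde{\mathcal G}_i^t=\{t\}$ gives OMD without delays.

**Definition 2.2.** A *schedule* consists of deterministic sets $\tilde{\mathcal G}_i^t$ and steps $\alpha^t>0$ with $\sum_t\alpha^t=\infty$. Put

$$\sigma(t)=\min_i\min\tilde{\mathcal G}_i^t,\qquad\gamma^t=\sum_{\tau=\sigma(t)}^t\alpha^\tau.$$

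The schedule is *γ-fine* if $\sup_t\gamma^t\le\gamma$. A fixed error sequence is *negligible* if $\sum_{\tau\le t}\alpha^\tau\zeta^\tau=o(\sum_{\tau\le t}\alpha^\tau)$.

The delay assumption of [14] is $\gamma^t\to0$. Any such schedule becomes γ-fine once its steps are multiplied by a small constant. Small constant steps with bounded delays are also covered.

### 2.3. Linear Stability

Let $\mathcal V$ be the space of vectors $\xi$ such that each $\xi_i$ is supported on $S_i$ and sums to zero. Put $m_{ie}=m(x_{ie}^*)$ for $e\in S_i$, and $m_{ie}=0$ otherwise. Let $J=Dv(\mathbf x^*)$, and let $M$ be block diagonal with blocks

$$M_i=\operatorname{diag}(m_i)-\frac{m_im_i^\top}{\sum_em_{ie}}.$$

**Definition 2.3.** The equilibrium is *linearly stable* if all eigenvalues of $MJ:\mathcal V\to\mathcal V$ have negative real part. It is *linearly unstable* if some eigenvalue has positive real part.

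Write $W_e=\sum_i\xi_{ie}$, so that $(J\xi)_{ie}=-D_e\xi_{ie}-Q_{ie}W_e$. Then $s$ is an eigenvalue exactly when there are a nonzero $\xi$ in the complexification of $\mathcal V$ and numbers $\pi_i$ with

$$(s/m_{ie}+D_e)\,\xi_{ie}+Q_{ie}W_e=\pi_i\qquad(e\in S_i).\tag{2.3}$$

## 3. Non-Convergence of Multi-Agent Mirror Descent on Five Links

**Theorem 3.1.** *Fix a kernel and $\eta>0$. Let $E\ge4$ if $m(0)=0$, and $E\ge5$ otherwise. There is a game on $E$ parallel links with the following properties.*

1. *The latencies are $c_e(w)=a_e+b_ew^{p_e}$, with $a_e,b_e>0$ and integers $p_e\ge1$. All demands are within $\eta$ of $1/2$.*
2. *The equilibrium $\mathbf x^*$ is regular and linearly unstable.*
3. *There are $\varepsilon_0,\gamma_0>0$ such that, for every $\gamma_0$-fine schedule and every negligible error sequence,*
$$\limsup_{t\to\infty}\|\mathbf x^t-\mathbf x^*\|\ge\varepsilon_0\qquad\text{for Lebesgue-almost every }\mathbf y^0.$$

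**Remark 3.1.** The proof has three steps, stated below as lemmas and proved in the appendix.

1. We arrange the players in types with nested supports, each far more numerous than the previous one. A disturbance then passes from type to type in one direction, and conservation of total flow closes the chain into a negative feedback loop.
2. We tune three stages of this loop to shift the phase by nearly a quarter turn each. After rescaling, the characteristic equation approaches $z^3=-1$.
3. We show that delays and errors cannot hide the resulting unstable eigenvalue.

### 3.1. The Construction

A *ladder* consists of slopes $D_1,\dots,D_E>0$ and numbers

$$\mu_1>\bar c_1>\mu_2>\bar c_2>\dots>\mu_{E-1}>\bar c_{E-1}>\bar c_E.$$

For each type $k\in\{1,\dots,E-1\}$, put $x_{ke}=(\mu_k-\bar c_e)/D_e$ for $e\ge k$, and $x_{ke}=0$ for $e<k$.

Given positive integers $n,p_1,\dots,p_E$, the ladder defines a game. There are $n^k$ players of type $k$, each with demand $\sum_ex_{ke}$. With $w_e^*=\sum_kn^kx_{ke}$, the latencies are

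$$c_e(w)=\bar c_e+\frac{D_ew_e^*}{p_e}\Big[\Big(\frac w{w_e^*}\Big)^{p_e}-1\Big].\tag{3.1}$$

By (2.1), the flows $x_{ke}$ form a regular equilibrium. Its curvatures are $B_e=D_e(p_e-1)/w_e^*$.

For $\operatorname{Re}s>0$ and $e\ge k$, let $r_{ke}(s)=(s/m(x_{ke})+D_e)^{-1}$, which has positive real part. Define, for $k=E-1,\dots,1$ in turn,

$$\Phi_k(s)=\frac{r_{kE}\,x_{kE}+\sum_{k<e<E}r_{ke}\,(x_{ke}/x_{ee})\,\Phi_e(s)}{\sum_{e>k}r_{ke}}.\tag{3.2}$$

These functions are holomorphic, positive for real $s>0$, and independent of $\bar c_1$.

From now on, set $(E,\nu)=(4,1)$ if $m(0)=0$, and $(E,\nu)=(5,0)$ otherwise.

**Lemma 3.1.** *Suppose that $s^{-\nu}\Phi_1(s)$ takes a negative real value in the half-plane $\operatorname{Re}s>0$. Then, possibly after moving $\bar c_1$ closer to $\mu_1$, some choice of $n,p_1,\dots,p_E$ makes the equilibrium linearly unstable.*

**Lemma 3.2.** *There are ladders satisfying the hypothesis of Lemma 3.1 in which every $x_{kE}$ is arbitrarily close to $1/2$ and all other flows are arbitrarily small.*

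**Lemma 3.3.** *Every regular, linearly unstable equilibrium has Property 3 of Theorem 3.1.*

*Proof of Theorem 3.1.* Apply Lemmas 3.2 and 3.1. Add one large constant to all latencies so that $a_e>0$. If more links are required, give each the latency $a+w$ with $a$ larger than every player's marginal cost. Neither operation changes the equilibrium flows, their regularity, or (2.3). Lemma 3.3 completes the proof. ∎

### 3.2. Consequences

**Corollary 3.1.** *The games of Theorem 3.1 are not λ-variationally stable for any λ. In particular, they are not diagonally strictly concave.*

*Proof.* Suppose (1.1) holds. For $\xi\in\mathcal V$ we have $\langle v_i(\mathbf x^*),\xi_i\rangle=0$. Expanding (1.1) at $\mathbf x^*$ in the direction $\xi$ therefore gives $\sum_i\lambda_i\langle(J\xi)_i,\xi_i\rangle\le0$.

This sum is the derivative of $\frac12\sum_i\lambda_i\sum_{e\in S_i}\xi_{ie}^2/m_{ie}$ along $\dot\xi=MJ\xi$. All solutions of that equation are thus bounded in forward time, which contradicts linear instability. ∎

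With continuously distributed noise, the restrictions on the step size and the initialization disappear.

**Corollary 3.2.** *In the game of Theorem 3.1, run OMD without delays, with $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$. Let the errors $\zeta^t\in\mathbb R^{NE}$ be i.i.d., with mean zero, finite variance and a density. Then, from every initialization, $\limsup_t\|\mathbf x^t-\mathbf x^*\|\ge\varepsilon_0$ almost surely.*

*Proof.* Choose $T\ge1$ such that $\alpha^t\le\gamma_0$ for $t\ge T$. The vector $\mathbf y^T$ has a density and is independent of $(\zeta^t)_{t\ge T}$. The series $\sum_t\alpha^t\zeta^t$ converges almost surely, so the errors are almost surely negligible. Apply Property 3 from time $T$ onward, together with Fubini's theorem. ∎

## 4. Stability of Multi-Agent Gradient Descent on Four Links

**Theorem 4.1.** *Let $\theta(x)=x^2/2$. In every game of Section 2.1 with at most four links, the equilibrium is linearly stable.*

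*If the equilibrium is also regular, there are $\gamma_0>0$ and a nonempty open set of initializations from which (2.2), with zero errors, converges to it for every $\gamma_0$-fine schedule with $\gamma^t\to0$.*

**Remark 4.1.** The proof is in Appendix D and proceeds as follows.

1. Players with the same support can be summed. This reduces (2.3) to one scalar equation, whatever the number of players.
2. We bound the phases of the factors in that equation.
3. We show that two further factors have positive real part. This step uses the fact that $Q_{ie}$ is affine in $\mu_i$, which holds because the latencies are common.
4. The phases then cannot add up to a half turn, so no eigenvalue has nonnegative real part.
5. A quadratic Lyapunov function gives local convergence.

**Remark 4.2.** In Theorem 3.1, the game is chosen after the regularizer. No parallel-link game is linearly unstable for all link-dependent regularizers at once.

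Indeed, the kernel $D_ex^2/2$ on each used link $e$ turns (2.3) into $(s+1)\xi_i=-M_i\operatorname{diag}(Q_i)W$. The matrix $\sum_iM_i\operatorname{diag}(Q_i)$ has zero column sums and nonpositive off-diagonal entries. Summing over $i$ and applying Gershgorin's theorem gives $\operatorname{Re}s\le-1$. This choice, however, requires knowing the equilibrium slopes in advance.

## 5. Discussion and Future Work

Parallel links, common convex latencies and nearly equal demands do not ensure that separable mirror descent converges. For gradient descent, linear instability first appears at exactly five links.

Several questions remain. Our examples use many players and high degrees, and we have not estimated either. Theorem 4.1 is local, so global convergence on four links is undecided. For exponential weights, we do not know whether three links can be unstable. Nonseparable and adaptively chosen regularizers lie outside Theorem 3.1, and Remark 4.2 suggests studying the latter.

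## Appendix. Deferred Proofs

We use Hurwitz's theorem in the following form. If holomorphic functions converge locally uniformly on a connected open set to a function that is not identically zero, then every zero of the limit is a limit of their zeros.

### A. Proof of Lemma 3.1

Suppose $s_0^{-\nu}\Phi_1(s_0)=-b<0$, with $\operatorname{Re}s_0>0$. We let $n\to\infty$.

**Choice of parameters.** For $e\ge2$, the available values of $B_e$ have spacing $D_e/w_e^*\to0$. We can therefore choose the exponents so that

$$B_E\sim n/b,\qquad B_e\sim n^2\quad(1<e<E).$$

Link 1 is treated according to the case.

- If $\nu=0$, keep $x_{11}$ fixed and choose $p_1$ so that $Q_{11}\sim n$.
- If $\nu=1$, take $p_1=1$ and move $\bar c_1$ toward $\mu_1$ until $m(x_{11})=n^{-2}$. This is possible for large $n$ because $m(0)=0$, and it changes no other flow.

In both cases, locally uniformly on $\operatorname{Re}s>0$,

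$$Z_n(s):=\frac{s/m(x_{11})+D_1}{n^2}+\frac{Q_{11}}n\longrightarrow s^\nu.$$

**The eigenvalue system.** We seek an eigenvector that is the same for all players of each type. Take unknowns $\pi_1,\dots,\pi_{E-1},\omega_2,\dots,\omega_E$, and define

$$W_1=\frac{\pi_1}{nZ_n},\qquad\xi_{11}=\frac{W_1}n,\qquad W_e=\frac{\omega_e}{B_e}\quad(e\ge2),$$

$$\xi_{ke}=r_{ke}\big(\pi_k-(x_{ke}+D_e/B_e)\,\omega_e\big)\qquad(e\ge\max\{k,2\}).$$

These definitions satisfy the identities (2.3). It remains to ensure that $\xi\in\mathcal V$ and that $W$ is its load vector. We impose

$$\sum_{k\le e}n^k\xi_{ke}=W_e\qquad(1<e<E),\tag{A.1}$$

$$\sum_{e\ge k}\xi_{ke}=0\qquad(1\le k<E),\tag{A.2}$$

$$\sum_eW_e=0.\tag{A.3}$$

The load identity holds on link 1 by definition, and on link $E$ it follows from (A.1)–(A.3).

This is a homogeneous linear system of $2E-2$ equations in $2E-2$ unknowns. A nonzero solution has $\xi\ne0$, since $\xi=0$ forces $W=0$, then $\omega=0$, and then $\pi=0$. So every zero of its determinant in $\operatorname{Re}s>0$ is an eigenvalue of $MJ$ on $\mathcal V$.

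**The limit.** Divide (A.1) by $n^e$ and multiply (A.3) by $n$. The coefficients are holomorphic in $s$ and converge locally uniformly to those of

$$r_{ee}(\pi_e-x_{ee}\omega_e)=0\qquad(1<e<E),$$

$$\sum_{e\ge\max\{k,2\}}r_{ke}(\pi_k-x_{ke}\omega_e)=0\qquad(1\le k<E),$$

$$s^{-\nu}\pi_1+b\,\omega_E=0.$$

By (3.2), the first two lines are equivalent to $\omega_e=\pi_e/x_{ee}$ and $\pi_k=\Phi_k(s)\omega_E$. The limiting determinant therefore vanishes exactly when $s^{-\nu}\Phi_1(s)+b=0$.

It vanishes at $s_0$ and at no positive real $s$. By Hurwitz's theorem, the determinant has a zero with positive real part for all large $n$. ∎

### B. Proof of Lemma 3.2

Let $d>0$ be small and let $0<\varepsilon<d$. Put $D=1/d$ if $m(0)>0$, and $D=1$ otherwise. Choose

$$\mu_k=\tfrac12-kd,\quad\bar c_k=\mu_k-\varepsilon,\quad D_k=D\quad(k<E),\qquad\bar c_E=0,\quad D_E=1.$$

Then $x_{kE}=\frac12-kd$, and $x_{ke}=((e-k)d+\varepsilon)/D$ for $k\le e<E$. For small $d$, these flows have the required sizes.

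First fix $d$ and let $\varepsilon\to0$. Since $x_{ke}/x_{ee}=1+(e-k)d/\varepsilon$, downward induction in (3.2) shows that the term of link $e$ is $O(\varepsilon^{-(E-e)})$. Only $e=k+1$ contributes at the leading order. Thus, locally uniformly,

$$\frac{(\varepsilon/d)^{E-2}}{x_{E-1,E}}\,\Phi_1(s)\longrightarrow\prod_{k=1}^{E-2}\phi_k(s),\qquad\phi_k=\frac{r_{k,k+1}}{\sum_{e>k}r_{ke}}\bigg|_{\varepsilon=0}.\tag{B.1}$$

Next we examine the $\phi_k$ as $d\to0$. The estimates below are locally uniform in $\operatorname{Re}z>0$.

**Case $m(0)>0$, so $E=5$ and $\nu=0$.** Put $s=z/\sqrt d$. For $k<e<5$,

$$r_{ke}=d\,(1+o(1)),\qquad r_{k5}=\frac{m(1/2)\sqrt d}{z}(1+o(1)).$$

Hence $\phi_k=\sqrt d\,z\,(1+o(1))/m(1/2)$ for $k=1,2,3$.

**Case $m(0)=0$, so $E=4$ and $\nu=1$.** Put $s=\beta z$, where $\beta=\sqrt{m(d)+m(2d)}\to0$. For $k<e<4$,

$$r_{ke}=\frac{m((e-k)d)}{\beta z}(1+o(1))\to0,\qquad r_{k4}\to1.$$

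Hence $\phi_k=m(d)(1+o(1))/(\beta z)$ for $k=1,2$.

In either case there is $\kappa_d>0$ such that

$$s^{-\nu}\prod_k\phi_k(s)=\kappa_d\,z^{\pm3}(1+o(1)),$$

with the plus sign in the first case and the minus sign in the second.

The function $1+z^{\pm3}$ vanishes at $z=e^{\mathrm i\pi/3}$. By Hurwitz's theorem, $\kappa_d+s^{-\nu}\prod_k\phi_k(s)$ has a zero with $\operatorname{Re}s>0$ for every small $d$. This function is positive on the positive real axis, so it is not identically zero.

Fix such a $d$. By (B.1) and a second use of Hurwitz's theorem, $s^{-\nu}\Phi_1(s)$ takes a negative real value in $\operatorname{Re}s>0$ for every small $\varepsilon$. ∎

### C. Proof of Lemma 3.3

The map $\Psi=v\circ C$ is bounded, and it is Lipschitz because the regularizers are strongly convex on the action sets. The matrix $A=JM$ has the same nonzero eigenvalues as $MJ$.

Split $\mathbb R^{NE}=\mathcal U\oplus\mathcal U'$ into $A$-invariant subspaces. Here $\mathcal U\neq\{0\}$ corresponds to the eigenvalues with positive real part, and $\mathcal U'$ to the rest. Choose $a>0$ and an inner product for which the splitting is orthogonal and

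$$\langle u,Au\rangle\ge6a|u|^2\ \text{ on }\mathcal U,\qquad\langle u',Au'\rangle\le a|u'|^2\ \text{ on }\mathcal U'.$$

**1. Linearization in the dual space.** Let $\mathcal Y_\varepsilon$ be the convex open set defined by the following inequalities, for all $i$:

$$|y_{ie}-y_{if}-\theta'(x_{ie}^*)+\theta'(x_{if}^*)|<\varepsilon\quad(e,f\in S_i),$$

$$y_{ie}-y_{if}<-1/\varepsilon\quad(e\notin S_i,\ f\in S_i).$$

We have $C_{ie}(y_i)=g(y_{ie}-\kappa_i)$, where $\kappa_i$ enforces the demand. The function $g$ is the inverse of $\theta'$, extended by zero below $\theta'(0+)$. Since $g(-\infty)=0$, it follows that $C\to\mathbf x^*$ uniformly on $\mathcal Y_\varepsilon$ as $\varepsilon\to0$.

Wherever $g>0$, we have $g'=m\circ g$. If $\theta'(0+)$ is finite, then $g'=0$ near $-\infty$. Otherwise $m(0)=0$, so $g'\to0$ at $-\infty$. Implicit differentiation now gives $DC\to M$ uniformly on $\mathcal Y_\varepsilon$. By convexity of $\mathcal Y_\varepsilon$,

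$$|\Psi(\mathbf y)-\Psi(\mathbf y')-A(\mathbf y-\mathbf y')|\le\eta(\varepsilon)|\mathbf y-\mathbf y'|\quad\text{on }\mathcal Y_\varepsilon,\tag{C.1}$$

where $\eta(\varepsilon)\to0$ as $\varepsilon\to0$.

Given $\varepsilon$, there is $\varepsilon_0>0$ such that every trajectory with $\limsup\|\mathbf x^t-\mathbf x^*\|<\varepsilon_0$ eventually stays in $\mathcal Y_\varepsilon$. The first family of inequalities holds because $y_{ie}-y_{if}=\theta'(x_{ie})-\theta'(x_{if})$ when both flows are positive.

For the second family, regularity bounds $v_{ie}-v_{if}$ above by a negative constant near $\mathbf x^*$. Also $\sigma(t)\to\infty$, because $\gamma^t$ is bounded and $\sum\alpha^t=\infty$. Since the errors are negligible, $y_{ie}^t-y_{if}^t\to-\infty$.

**2. Control of the delays.** Let $\delta^t$ be the difference of two dual trajectories with the same schedule and errors. For a constant $L$ independent of the schedule,

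$$|\delta^{t+1}-\delta^t|\le L\alpha^t\max_{\sigma(t)\le\tau\le t}|\delta^\tau|.$$

Suppose $L\gamma_0\le1/4$. We claim that

$$|\delta^{t+1}-\delta^t|\le2L\alpha^t|\delta^t|\qquad\text{for all }t.\tag{C.2}$$

If this holds before time $t$, then $|\delta^t|\ge(1-2L\gamma_0)|\delta^\tau|\ge|\delta^\tau|/2$ for $\sigma(t)\le\tau\le t$. That gives (C.2) at time $t$, and the claim follows by induction.

Two consequences follow. First, each map $\mathbf y^0\mapsto\mathbf y^t$ is injective, with a Lipschitz inverse on its image. Second, $|\delta^\tau-\delta^t|\le4L\gamma_0|\delta^t|$ for $\sigma(t)\le\tau\le t$.

Take $\varepsilon$ and $\gamma_0$ small enough that $\eta(\varepsilon)\le a$ and $\gamma_0\|A\|^2\le2a$. By (C.1) and the second consequence, we can shrink them further so that

$$|\delta^{t+1}-(I+\alpha^tA)\delta^t|\le a\alpha^t|\delta^t|\tag{C.3}$$

whenever both trajectories lie in $\mathcal Y_\varepsilon$ throughout $[\sigma(t),t]$.

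**3. An invariant cone.** Let $\mathcal K_T$ be the set of initializations whose trajectories lie in $\mathcal Y_\varepsilon$ from time $T$ onward. Choose $T'$ such that $\sigma(t)\ge T$ for all $t\ge T'$. For two distinct points of $\mathcal K_T$, write $\delta^t=u^t+u'^{\,t}$ according to the splitting.

Suppose $|u^t|\ge|u'^{\,t}|$ at some $t\ge T'$. Then $0<|\delta^t|\le2|u^t|$, and (C.3) gives

$$|u^{t+1}|\ge(1+4a\alpha^t)|u^t|,$$

$$|u'^{\,t+1}|\le(1+2a\alpha^t)|u'^{\,t}|+2a\alpha^t|u^t|\le|u^{t+1}|.$$

The inequality therefore persists, and $|u^t|\to\infty$. By (C.1), the values of $\Psi$ on the two trajectories then differ by at least $4a|u^t|$. This contradicts the boundedness of $\Psi$.

Hence $|u^{T'}|<|u'^{\,T'}|$ for every such pair. The image of $\mathcal K_T$ at time $T'$ is thus a Lipschitz graph over a subset of $\mathcal U'$, and has measure zero. By Step 2, so does $\mathcal K_T$. By Step 1, the null set $\bigcup_T\mathcal K_T$ contains every initialization with $\limsup\|\mathbf x^t-\mathbf x^*\|<\varepsilon_0$. ∎

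### D. Proof of Theorem 4.1

Suppose (2.3) holds with $m\equiv1$ and $\operatorname{Re}s\ge0$. It suffices to show that $W=0$. In that case $\xi_{ie}=\pi_i/(s+D_e)$ on $S_i$, and $\sum_e\xi_{ie}=0$ forces $\xi=0$.

**1. Reduction to one equation.** Add unused links if necessary, and order the four links so that $\bar c_1\ge\dots\ge\bar c_4$. On unused links, set $D_e=1$. Every support has the form $\{k,\dots,4\}$, and we call the players with this support *group $k$*. Players in group 4 have $\xi_i=0$, so we may assume that one of groups 1–3 is nonempty.

For $k\le3$ and $e\ge k$, let $X_{ke}$ and $q_{ke}$ be the sums of $\xi_{ie}$ and $Q_{ie}$ over group $k$. Empty sums are zero. Let $P_k$ be the sum of $\pi_i$ over groups $1,\dots,k$, with $P_0=0$. Put

$$T_e=D_e+\sum_{k\le\min\{e,3\}}q_{ke},\qquad r_e=\frac1{s+D_e},\qquad\hat r_e=\frac1{s+T_e}.$$

Summing (2.3) gives

$$X_{ke}=r_e(P_k-P_{k-1}-q_{ke}W_e),\qquad W_e=\hat r_eP_{\min\{e,3\}}.$$

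For $f=(f_3,f_4)\in[0,1]^2$, define the affine function

$$F(f)=\sum_{e=3,4}\big((1-f_e)\hat r_e+f_er_e\big).$$

Let $f^k_e=(q_{1e}+\dots+q_{ke})/(T_e-D_e)$ and $F_k=F(f^k)$, so that $f^0=(0,0)$ and $f^3=(1,1)$. Also put

$$R=F_3=r_3+r_4,\qquad\Sigma=r_2+R,\qquad\tilde r=\hat r_2+q_{12}r_2\hat r_2.$$

Since $r_e-\hat r_e=(T_e-D_e)r_e\hat r_e$, the number $\tilde r$ lies on the segment from $\hat r_2$ to $r_2$.

Conservation of total flow, of the flow of group 3, and of the flow of group 1 give, respectively,

$$\hat r_1P_1+\hat r_2P_2+F_0P_3=0,\qquad RP_2=F_2P_3,\qquad\Sigma P_1=\tilde rP_2+F_1P_3.$$

In the third equation, we used the first to eliminate $X_{11}=\hat r_1P_1$.

If $P_2=0$, then $P_3=P_1=0$, so $W=0$. Otherwise,

$$(s+T_1)\,\Sigma\,G+U=0,\qquad\text{where }G=\hat r_2+\frac{RF_0}{F_2},\quad U=\tilde r+\frac{RF_1}{F_2}.\tag{D.1}$$

We show that (D.1) is impossible. For real $s\ge0$, all its terms are positive. By conjugation, we may therefore assume $\operatorname{Im}s>0$.

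**2. Phase bounds.** Write $\ell(z)=-\arg z$, using the principal argument. For $a>0$, the function $\varphi(a)=\arg(s+a)$ is decreasing and convex, with values in $(0,\pi/2)$. We have

$$\ell\Big(\frac1{s+a}+\frac1{s+b}\Big)=\varphi(a)+\varphi(b)-\varphi\Big(\frac{a+b}2\Big).\tag{D.2}$$

Put $\psi=\varphi(\min\{D_3,D_4\})$. Then $0<\ell(F(f))\le\psi<\pi/2$ for every $f$. We claim that

$$\ell(R)\ge\psi/2,\qquad\ell(\Sigma)\ge\psi/2,\qquad\ell(r_e)+\ell(R)\ge\psi\quad(e=3,4).\tag{D.3}$$

For the first two bounds, put $\psi_e=\varphi(D_e)$, so that $r_e=\sin\psi_e\,e^{-\mathrm i\psi_e}/\operatorname{Im}s$. Consider a sum of at most three of the $r_e$, and let $\chi$ be the largest $\psi_e$ in it. Since $\sin x\,\sin(x-\chi/2)\ge-\sin^2(\chi/4)$ for all $x$,

$$\sum_e\sin\psi_e\,\sin(\psi_e-\chi/2)\ge\sin\chi\,\sin(\chi/2)-2\sin^2(\chi/4)\ge0.$$

The sum therefore has $\ell\ge\chi/2$. For both $R$ and $\Sigma$, we have $\chi\ge\psi$.

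For the third bound, suppose by symmetry that $D_4\le D_3$. By (D.2),

$$\ell(r_e)+\ell(R)-\psi\ge2\varphi(D_3)-\varphi\Big(\frac{D_3+D_4}2\Big)\ge0.$$

The last step uses $\tan\varphi((D_3+D_4)/2)\le2\tan\varphi(D_3)$ and $\arctan2x\le2\arctan x$ for $x\ge0$.

**3. The numbers $G$ and $U$ have positive real part.** We first prove that

$$\operatorname{Re}\frac{RF_0}{F(f)}>0\qquad\text{for all }f\in[0,1]^2.\tag{D.4}$$

The reciprocal is affine in $f$, so it suffices to check the corners. At $(0,0)$ and $(1,1)$, the quotient equals $R$ and $F_0$. For the other two corners, (D.2) and the convexity of $\varphi$ give

$$\ell(R)+\ell(F_0)\le\ell(F(1,0))+\ell(F(0,1)).$$

At either of these corners, $\ell(R)+\ell(F_0)-\ell(F(f))$ thus lies in $(-\pi/2,\pi/2)$. This proves (D.4), and hence $\operatorname{Re}G>0$.

Next we show that $\operatorname{Re}(RF_1/F_2)>0$. If group 1 is empty, this is (D.4), so assume it is not.

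By (2.1), a group of $n_k>0$ players with mean marginal cost $\bar\mu_k$ has

$$q_{ke}=n_k\big(D_e+B_e(\bar\mu_k-\bar c_e)/D_e\big)\qquad(e=3,4).$$

The means $\bar\mu_k$ decrease with $k$, and a ratio of positive affine functions is monotone. So $q_{k4}/q_{k3}$ is monotone over the nonempty groups. The polygonal path $f^0,f^1,f^2,f^3$ is therefore the graph of a convex or a concave function.

Let $\hat f$ be the point where the ray from the origin through $f^1$ leaves the unit square, and write $f^1=\kappa\hat f$ with $0<\kappa\le1$. By the shape of the path, $f^2$ lies in the triangle with vertices $f^1$, $(1,1)$ and $\hat f$.

At these vertices, the affine function $F(f)/(RF_1)$ takes the values

$$\frac1R,\qquad\frac1{F_1},\qquad\Big((1-\kappa)\frac{RF_0}{F(\hat f)}+\kappa R\Big)^{-1}.$$

All three have positive real part, the last by (D.4). Hence $\operatorname{Re}(RF_1/F_2)>0$, and so $\operatorname{Re}U>0$.

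**4. The contradiction.** Equation (D.1) requires

$$\Theta:=\ell(\Sigma)+\ell(G)-\ell(U)-\varphi(T_1)$$

to be an odd multiple of $\pi$.

By (D.3), $\ell(RF_0/F_2)\ge-\psi/2$, and hence $\ell(G)\ge-\psi/2$. Thus $\ell(\Sigma)+\ell(G)\ge0$. Since $\ell(U)$ and $\varphi(T_1)$ are below $\pi/2$, we obtain $\Theta>-\pi$.

Suppose $\Theta\ge\pi$. Then $\ell(G)-\ell(U)>\pi/2$, and Step 3 forces $\ell(G)>0>\ell(U)$. In particular, $\operatorname{Im}(U-G)>0$.

Since $\ell(\tilde r)>0$, the inequality $\ell(U)<0$ implies $\ell(RF_1/F_2)<0$, and hence $\ell(R)<\ell(F_2)$. Together with the third bound in (D.3), this gives

$$0<\ell(r_e)+\ell(\hat r_e)+\ell(R)-\ell(F_2)<\pi\qquad(e=3,4).$$

Every term on the right side of

$$U-G=q_{12}r_2\hat r_2+\sum_{e=3,4}q_{1e}\,r_e\hat r_e\,\frac R{F_2}$$

therefore has nonpositive imaginary part. This contradicts $\operatorname{Im}(U-G)>0$.

So $|\Theta|<\pi$, equation (D.1) cannot hold, and the equilibrium is linearly stable.

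**5. Local convergence.** Assume now that $\mathbf x^*$ is regular. Here $M$ is the orthogonal projection onto $\mathcal V$, and $Mv(\mathbf x^*)=0$. By linear stability, there are an inner-product norm on $\mathcal V$, a constant $a>0$ and a ball $\mathcal B\subset\mathbf x^*+\mathcal V$ of radius $\varrho$ about $\mathbf x^*$ such that

$$|\mathbf x+\alpha Mv(\mathbf x)-\mathbf x^*|\le(1-a\alpha)|\mathbf x-\mathbf x^*|$$

for all $\mathbf x\in\mathcal B$ and all small $\alpha$. Shrink $\mathcal B$ so that on it $x_{if}>0$ for $f\in S_i$, and $v_{ie}<v_{if}$ for $e\notin S_i$ and $f\in S_i$.

Define the normalized scores

$$\hat y_{ie}=y_{ie}-\frac1{|S_i|}\Big(\sum_{f\in S_i}y_{if}-\rho_i\Big).$$

Let $\mathcal O$ be the set of $\mathbf y$ for which $\hat y_{ie}<0$ off the supports and the restriction of $\hat{\mathbf y}$ to the supports lies in the relative interior of $\mathcal B$. This set is open and nonempty, and on it $C(\mathbf y)$ equals that restriction.

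Suppose $\mathbf y^0,\dots,\mathbf y^t\in\mathcal O$. The next update decreases every $\hat y_{ie}$ off the supports. Since $|\mathbf x^\tau-\mathbf x^t|=O(\gamma^t)$ for $\sigma(t)\le\tau\le t$, it moves the restriction by $\alpha^tMv(\mathbf x^t)+O(\alpha^t\gamma^t)$. The new restriction is therefore within distance

$$(1-a\alpha^t)|\mathbf x^t-\mathbf x^*|+K\alpha^t\gamma^t$$

of $\mathbf x^*$, where $K$ depends only on the game.

If $\gamma_0$ is small and $K\gamma_0<a\varrho$, then $\mathbf y^{t+1}\in\mathcal O$. By induction, the displayed quantity bounds $|\mathbf x^{t+1}-\mathbf x^*|$ for all $t$. Since $\gamma^t\to0$ and $\sum_t\alpha^t=\infty$, it follows that $\mathbf x^t\to\mathbf x^*$. ∎
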